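# A direct proof of the spectral representation of interpolation spaces of reproducing kernel Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bitzer and Steinwart described the interpolation spaces $[\mathrm L^2,H]_{\theta,r}$ of a reproducing kernel Hilbert space $H$ by dyadic blocks of eigenfunctions. We prove their theorem for all $1\le r\le\infty$ from one pointwise comparison of the $K$-functional with a step function. The proof uses no result of interpolation theory, and its constants are independent of the kernel, the measure and $r$. In addition, we obtain their criterion for embeddings into $\mathrm L^\infty$ without lifting theory.

## 1 Introduction

In the analysis of kernel methods, the regularity of a target function is often measured on a scale between $\mathrm L^2(\nu)$ and a reproducing kernel Hilbert space (RKHS) $H$. Such a scale is provided by the real interpolation spaces
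$$[\mathrm L^2(\nu),H]_{\theta,r},\qquad 0<\theta<1,\quad 1\le r\le\infty. \tag{1}$$
For $r=2$, Steinwart and Scovel [8, Section 4] expressed these spaces through the eigenvalues and eigenfunctions of the integral operator of $H$. The extension to all $r$ is the main theorem of Bitzer and Steinwart [3, Theorem 3.1].

We know of two routes to this theorem.

- **Sequence spaces.** The proof in [3] identifies the quotient norm of $H$, removes an orthogonal complement, and transports (1) to a pair of weighted sequence spaces. It then applies a theorem of Gilbert [5] and the equivalence of the $J$- and $K$-methods. After regrouping the coefficients, one can use the textbook result [2, Theorem 5.6.1] instead, whose proof discretises the interpolation norm and estimates a convolution.
- **Approximation spaces.** One first describes the interpolation norm by spectral tails and then passes from tails to blocks. See [6] for Besov spaces of self-adjoint operators, and [1, Proposition 2.2] for the description by tails when $r=\infty$.

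Our proof needs no intermediate space or norm. We regard the sequence of block norms as a step function $c$ on $\mathbb R$, and compare it with $F(s)=t^{-\theta}K(f,t)$, where $t=2^{s/2}$. Testing against one block and truncating the eigenfunction expansion give
$$\tfrac12\,c(s)\le F(s)\le\sum_{n\in\mathbb Z}w_n\,c(s+n)$$
with geometrically decaying $w_n$. The theorem follows by taking $\mathrm L^r(\mathbb R)$-norms.

The underlying mechanism is classical. Bounding $K$ from below by one block and from above by the sum of all blocks is the idea of [2, Theorem 5.6.1], and our last step is the usual proof of Young's inequality. What we contribute is the removal of the steps around this mechanism. There is no identification of the quotient norm, no transfer to sequence spaces, no discretisation of the interpolation norm, and no separate argument for $r=\infty$. The argument also gives explicit constants for every $r$; for exact constants when $r=2$, see [4].

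Section 2 fixes the notation and Section 3 states the results. Section 4 records a consequence for statistical learning. The proofs are in Section 5, where Section 5.1 contains the entire proof of the main theorem.

## 2 Preliminaries

Throughout, $(X,\mathcal A,\nu)$ is a measure space and $[h]_\sim$ is the $\nu$-equivalence class of a measurable function $h$. Norms and inner products without subscript are those of $\mathrm L^2(\nu)$. The symbol $\hookrightarrow$ denotes a continuous inclusion, and $\mathcal L^\infty(X)$ is the space of bounded measurable functions with the supremum norm.

### Reproducing kernel Hilbert spaces

We work in the setting of [3].

**Assumption H.** The space $H$ is the RKHS of a measurable kernel $k$ on $X$, and $I_k:H\to\mathrm L^2(\nu)$, $h\mapsto[h]_\sim$, is well-defined and compact.

Let $(\mu_i)_{i\in I}$ be the non-zero eigenvalues of the compact positive operator $T_k:=I_kI_k^*$, listed in non-increasing order with multiplicities. Let $(u_i)_{i\in I}$ be corresponding orthonormal eigenvectors. The eigenfunctions used in [3, 8] are $e_i:=\mu_i^{-1}I_k^*u_i\in H$. From $T_ku_i=\mu_iu_i$ we get
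$$[e_i]_\sim=u_i,\qquad \langle e_i,e_l\rangle_H=\mu_i^{-1}\delta_{il}. \tag{2}$$
By the spectral theorem, the closed span $V$ of the $u_i$ equals $(\ker T_k)^\perp=(\ker I_k^*)^\perp$. In particular, it contains the range $[H]_\sim$ of $I_k$.

A Banach space of functions (BSF) is a Banach space of real functions on $X$ with bounded point evaluations. We write $\tau(H)$ for the coarsest topology on $X$ that makes all $h\in H$ continuous. The measure $\nu$ is called $\tau(H)$-positive if every non-empty open set is measurable and has positive measure.

### Interpolation spaces

The space $[H]_\sim$ carries the quotient norm $\inf\{\|h\|_H:[h]_\sim=g\}$. Merging this infimum with the one defining the $K$-functional of $(\mathrm L^2(\nu),[H]_\sim)$ gives
$$K(f,t)=\inf_{h\in H}\big(\|f-I_kh\|+t\|h\|_H\big),\qquad f\in\mathrm L^2(\nu),\ t>0.$$
This function of $t$ is finite and concave, hence continuous. The space $[\mathrm L^2(\nu),[H]_\sim]_{\theta,r}$ consists of all $f\in\mathrm L^2(\nu)$ for which
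$$\|f\|_{\theta,r}:=\big\|t^{-\theta}K(f,t)\big\|_{\mathrm L^r((0,\infty),\,\mathrm dt/t)}$$
is finite.

### Power spaces

For $j\in\mathbb Z$, let $M_j:=\{i\in I:2^j<\mu_i\le2^{j+1}\}$. By compactness, each $M_j$ is finite, and $M_j$ is empty for large $j$. For a real sequence $b=(b_i)_{i\in I}$, set
$$c_j(b):=\Big(\sum_{i\in M_j}b_i^2\mu_i^{-\theta}\Big)^{1/2},\qquad \|b\|_{(\mu,\theta,r)}:=\big\|(c_j(b))_{j\in\mathbb Z}\big\|_{\ell^r}.$$
The sequences of finite norm form the space $\ell^{(\mu,\theta,r)}$. It is complete, being an $\ell^r$-sum of finite-dimensional spaces. It is contained in $\ell^2(I)$, since $\sum_{i\in M_j}b_i^2\le2^{(j+1)\theta}c_j(b)^2$. The power space of [3] is
$$[H]_\sim^{(\theta,r)}:=\Big\{\sum_{i\in I}b_i[e_i]_\sim\ :\ b\in\ell^{(\mu,\theta,r)}\Big\},$$
with convergence in $\mathrm L^2(\nu)$ and with norm $\|b\|_{(\mu,\theta,r)}$.

## 3 Results

We begin with [3, Theorem 3.1], stated with explicit constants.

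**Theorem 3.1.** *Let Assumption H hold, and let $0<\theta<1$ and $1\le r\le\infty$. Then*
$$[H]_\sim^{(\theta,r)}=[\mathrm L^2(\nu),[H]_\sim]_{\theta,r},$$
*and every $f=\sum_{i\in I}b_i[e_i]_\sim$ in this space satisfies*
$$\frac16\,\|b\|_{(\mu,\theta,r)}\le\|f\|_{\theta,r}\le\frac{5}{\theta(1-\theta)}\,\|b\|_{(\mu,\theta,r)}. \tag{3}$$

The other theorems of [3] concern embeddings into $\mathrm L^\infty(\nu)$ and the choice of representatives. They are not needed for Theorem 3.1, but they also have a short joint proof.

**Theorem 3.2.** *In the situation of Theorem 3.1, let $\frac1r+\frac1{r'}=1$ and*
$$G(x):=\big\|(\mu_i^\theta e_i(x))_{i\in I}\big\|_{(\mu,\theta,r')},\qquad \kappa:=\operatorname*{ess\,sup}_{x\in X}G(x).$$
*Then $[H]_\sim^{(\theta,r)}\hookrightarrow\mathrm L^\infty(\nu)$ if and only if $\kappa<\infty$. In this case the embedding has norm $\kappa$, and the following hold for the null set $N:=\{G>\kappa\}$.*

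*(i) For $b\in\ell^{(\mu,\theta,r)}$, the series $\sum_ib_ie_i$ converges absolutely on $X\setminus N$. If $r<\infty$, it converges uniformly there.*

*(ii) Let $g_b$ be the sum of this series, extended by zero on $N$. With the norm $\|b\|_{(\mu,\theta,r)}$, the functions $g_b$ form a BSF $E$. The map $g\mapsto[g]_\sim$ is an isometric isomorphism $E\to[H]_\sim^{(\theta,r)}$, and $\|E\hookrightarrow\mathcal L^\infty(X)\|=\kappa$.*

*(iii) If $\nu$ is $\tau(H)$-positive, then $N=\emptyset$ and $H\hookrightarrow E$. If moreover $r<\infty$, all functions in $E$ are $\tau(H)$-continuous.*

In contrast to [3, Theorems 3.2–3.4], we never assume that $\nu$ is $\sigma$-finite, that $k$ is bounded, or that $\mathrm L^2(\nu)$ is separable. Uniform convergence and continuity are stated in [3, Theorem 3.3 (i), (iv)] also for $r=\infty$. The next example shows that this endpoint has to be excluded from those two statements.

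**Example 3.3.** Let $X=\mathbb N\cup\{*\}$ with $\nu(\{i\})=2^{-i\theta}$ and $\nu(\{*\})=0$. Put $e_i=2^{i\theta/2}\mathbf 1_{\{i\}}$, and let $H$ have the orthonormal basis $(2^{-i/2}e_i)_{i\in\mathbb N}$. Then $\mu_i=2^{-i}$ and $G=\mathbf 1_{\mathbb N}$, so $\kappa=1$. Every $h\in H$ satisfies $h(i)\to0=h(*)$. Hence $i\to*$ in $\tau(H)$, and $\nu$ is $\tau(H)$-positive. The sequence $b_i=2^{-i\theta/2}$ lies in $\ell^{(\mu,\theta,\infty)}$. However, $\sum_ib_ie_i=\mathbf 1_{\mathbb N}$ does not converge uniformly, and its sum is discontinuous at $*$.

## 4 Application to statistical learning

Spectral regularisation multiplies the coefficients of the target function by scalars. For such operations, (3) gives bounds whose constants depend on neither the kernel nor the distribution.

**Corollary 4.1.** *Let Assumption H hold, let $0<\beta,\theta<1$ and $1\le r\le\infty$, and let $f=\sum_ib_i[e_i]_\sim$ satisfy $\|f\|_{\beta,r}<\infty$. If $A:=\sup_i|\alpha_i|\mu_i^{(\beta-\theta)/2}$ is finite, then*
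$$\Big\|\sum_{i\in I}\alpha_ib_i[e_i]_\sim\Big\|_{\theta,r}\le\frac{30A}{\theta(1-\theta)}\,\|f\|_{\beta,r}.$$

For a filter function $g_\lambda$, the choices $\alpha_i=1-\mu_ig_\lambda(\mu_i)$ and $\alpha_i=\mu_ig_\lambda(\mu_i)$ give the two estimates of [3, Proposition 4.2] with this constant.

## 5 Proofs

### 5.1 Proof of Theorem 3.1

If $f\notin V$, then $K(f,t)\ge\operatorname{dist}(f,V)>0$ for all $t$, and so $\|f\|_{\theta,r}=\infty$. Thus both spaces lie in $V$. It therefore suffices to prove (3) for every $f=\sum_ib_iu_i\in V$, with infinite values allowed.

Write $c_j:=c_j(b)$, $h_j:=\sum_{i\in M_j}b_ie_i$ and $f_j:=I_kh_j$. By (2) and the definition of $M_j$,
$$2^{j\theta/2}c_j\le\|f_j\|\le2^{(j+1)\theta/2}c_j,\qquad \|h_j\|_H\le2^{-j(1-\theta)/2}c_j. \tag{4}$$
For $s\in\mathbb R$, put $t:=2^{s/2}$ and $j:=\lfloor s\rfloor$, so that $2^{j/2}\le t<2^{(j+1)/2}$. We compare the functions
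$$F(s):=t^{-\theta}K(f,t)\qquad\text{and}\qquad c(s):=c_j.$$

*Lower bound.* We have $\|I_k^*f_j\|_H^2=\langle T_kf_j,f_j\rangle\le2t^2\|f_j\|^2$. Hence every $h\in H$ satisfies
$$\|f_j\|^2=\langle f-I_kh,f_j\rangle+\langle h,I_k^*f_j\rangle_H\le\sqrt2\,\big(\|f-I_kh\|+t\|h\|_H\big)\,\|f_j\|.$$
So $\|f_j\|\le\sqrt2\,K(f,t)$, and (4) gives $c(s)\le2F(s)$.

*Upper bound.* Insert the finite sum $h=\sum_{n\ge1}h_{j+n}$ into $K(f,t)$. Since $f-I_kh=\sum_{n\le0}f_{j+n}$, the estimates (4) give
$$F(s)\le\sum_{n\le0}t^{-\theta}\|f_{j+n}\|+\sum_{n\ge1}t^{1-\theta}\|h_{j+n}\|_H\le\sum_{n\in\mathbb Z}w_n\,c(s+n),$$
where $w_n:=2^{(n+1)\theta/2}$ for $n\le0$ and $w_n:=2^{(1-n)(1-\theta)/2}$ for $n\ge1$.

*Taking norms.* Every translate of $c$ has $\mathrm L^r(\mathbb R)$-norm $\|b\|_{(\mu,\theta,r)}$. By the triangle inequality, the two bounds therefore yield
$$\tfrac12\,\|b\|_{(\mu,\theta,r)}\le\|F\|_{\mathrm L^r(\mathbb R)}\le\Big(\sum_{n\in\mathbb Z}w_n\Big)\,\|b\|_{(\mu,\theta,r)}.$$
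The sum is finite because $0<\theta<1$. Moreover, the substitution $t=2^{s/2}$ shows that $\|f\|_{\theta,r}=(\tfrac12\ln2)^{1/r}\|F\|_{\mathrm L^r(\mathbb R)}$. This proves that the spaces agree and that their norms are equivalent.

For the constants in (3), note that $\frac13\le(\frac12\ln2)^{1/r}\le1$. By concavity, $1-2^{-a/2}\ge(1-2^{-1/2})a$ for $0\le a\le1$, and hence
$$\sum_{n\in\mathbb Z}w_n=\frac{2^{\theta/2}}{1-2^{-\theta/2}}+\frac1{1-2^{-(1-\theta)/2}}\le\frac5\theta+\frac5{1-\theta}=\frac5{\theta(1-\theta)}.\qquad\square$$

### 5.2 Proof of Theorem 3.2

We replace the liftings used in [3] by the standard device of a countable norming set. The use of $\tau(H)$ follows [7] and [3].

The Cauchy–Schwarz inequality within each block and Hölder's inequality across the blocks give
$$\sum_{i\in I}|b_ie_i(x)|\le G(x)\,\|b\|_{(\mu,\theta,r)} \tag{5}$$
whenever $G(x)<\infty$. On any finite family of blocks, equality in both inequalities is attained by a suitable $b$. Consequently, for every $x$, the value $G(x)$ is the supremum of $|\sum_ib_ie_i(x)|$ over all finitely supported $b$ of norm at most $1$. By density, we may restrict to the countable set $D$ of such $b$ with rational entries. Thus, for $a\ge0$,
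$$\{G>a\}=\bigcup_{b\in D}\Big\{\Big|\sum_ib_ie_i\Big|>a\Big\}. \tag{6}$$

If the embedding into $\mathrm L^\infty(\nu)$ has norm $a<\infty$, each set in this union is null, and so $\kappa\le a$.

Conversely, let $\kappa<\infty$. By (5), the function $g_b$ is well-defined and satisfies $|g_b|\le\kappa\|b\|_{(\mu,\theta,r)}$ on $X$. We have $[g_b]_\sim=\sum_ib_iu_i$, because an $\mathrm L^2$-convergent sequence has an almost everywhere convergent subsequence. Hence the embedding exists and has norm at most $\kappa$. Together with the previous paragraph, its norm equals $\kappa$.

*(i).* Absolute convergence follows from (5). If $r<\infty$, then $\|(b_i\mathbf 1_{i>n})_i\|_{(\mu,\theta,r)}\to0$, so (5) also gives uniform convergence.

*(ii).* The identity $[g_b]_\sim=\sum_ib_iu_i$ shows that $g_b$ determines $b$. It also shows that $E$ is isometrically isomorphic to the Banach space $[H]_\sim^{(\theta,r)}$. The bound on $|g_b|$ gives bounded evaluations and $\|E\hookrightarrow\mathcal L^\infty(X)\|\le\kappa$. The reverse inequality holds because the supremum dominates the essential supremum.

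*(iii).* By (6), the null set $N$ is open, and hence empty. For $r<\infty$, continuity now follows from (i).

Finally, let $h\in H$ and $b_i:=\langle I_kh,u_i\rangle=\mu_i\langle h,e_i\rangle_H$. Since $K(I_kh,t)\le\min\{\|I_k\|,t\}\|h\|_H$, Theorem 3.1 gives $\|b\|_{(\mu,\theta,r)}\le C\|h\|_H$ with $C$ independent of $h$. By (2) and Bessel's inequality, $\sum_ib_ie_i$ converges in $H$, and so $g_b\in H$. Then $\{g_b\ne h\}$ is an open null set, which shows $h=g_b$. $\square$

### 5.3 Proof of Corollary 4.1

As in [3], we use the termwise estimate $\alpha_i^2b_i^2\mu_i^{-\theta}\le A^2b_i^2\mu_i^{-\beta}$. It gives $\|(\alpha_ib_i)_i\|_{(\mu,\theta,r)}\le A\|b\|_{(\mu,\beta,r)}$. Now apply the upper bound in (3) for $\theta$ and the lower bound for $\beta$. $\square$
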